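# Minimax Wasserstein Estimation on Factor Graphs without Smoothness or Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether factor graph structure removes the curse of dimensionality from learning a distribution in Wasserstein distance. Suppose that a $\beta$-Hölder density on $[0,1]^d$ is a product of arbitrary nonnegative factors of at most $k$ variables each, where $\beta=0$ means that the density is only bounded. For every $\beta\ge0$ and every factor graph with $k\ge4$, we prove that the minimax rate is $n^{-(\beta+1)/(2\beta+k)}$ up to logarithms, as if the dimension were $k$. The graph may be unknown and have any treewidth, and the density may vanish. The threshold four is sharp. For bounded densities on a connected factor graph with $k\in\{2,3\}$ and $d>k$, the rate $n^{-1/k}$ is unattainable, and the worst-case rate is $n^{-(d+2-k)/(4d-2k)}$ up to logarithms. If the density is bounded below and $\beta\ge1$, the $k$-dimensional rate is restored. In particular, such pairwise Markov random fields can be learned at a nearly parametric rate on every graph.

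## 1 Introduction

Generative models are commonly trained and assessed in the Wasserstein distance $W_1$. Without structure, learning in this distance is slow. From $n$ samples in dimension $d\ge3$, the best possible error is of order $n^{-1/d}$, and $\beta$-Hölder smoothness only improves it to $n^{-(\beta+1)/(2\beta+d)}$ (Dudley 1969; Uppal, Singh, and Póczos 2019; Liang 2021; Niles-Weed and Berthet 2022).

A standard structural assumption is that the density is a product of overlapping factors, each involving at most $k$ variables. For smooth positive densities and total variation loss, $k$ is known to replace $d$. The Wasserstein problem is less well understood. Bounds inherited from total variation have $\beta$ in the numerator of the exponent instead of $\beta+1$, and give nothing without smoothness. The sharp Wasserstein bounds of Bartl and Eckstein (2025) concern known directed graphs with Lipschitz transition kernels, and pay for the treewidth when applied to an undirected graph with cycles. This leaves a basic question open: *does the factor size replace the dimension in the Wasserstein rate?*

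The difficulty is that $W_1$ is governed by averages of the density over coarse cells, and averaging destroys factorization. The fine digits of a variable behave like a hidden variable that couples all of its neighbors.

Our starting observation is that *sampling* preserves factorization. On each axis, pick one random point in each of $m$ intervals. On the resulting product grid, the density is an exactly factorized array with $O(m^k)$ parameters, and the expectation of this array is the array of cell averages. The noise term in a least squares analysis is linear in the density, so it can be bounded on the random grid.

This paper turns the observation into a guarantee for a *factor graph multiscale least squares* (FG-MLS) estimator (Section 3). The estimator answers the question affirmatively for all $k\ge4$. A lower bound shows that for $k\in\{2,3\}$ the hidden variables are a real obstruction, and a correction step removes this obstruction for smooth positive densities (Section 4). Section 5 works out the consequences for lattices, stars, and chains.

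## 2 Background and Notations

We first define the estimation problem and then review what is known under graphical structure.

### 2.1 Minimax Wasserstein Estimation

We observe i.i.d. samples $X_1,\dots,X_n$ from a density $p$ on $[0,1]^d$, where $n\ge3$. Write $\ell\triangleq\log n$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm on the cube. For a signed measure or function $u$, let

$$\|u\|_*\triangleq\sup\Big\{\int f\,du:\ f\text{ is 1-Lipschitz},\ \|f\|_\infty\le\sqrt d\Big\}.$$

By Kantorovich duality, $W_1(\mu,\nu)=\|\mu-\nu\|_*$ for probability measures. The minimax risk of a class $\mathcal P$ is

$$R_n(\mathcal P)\triangleq\inf_{\hat\mu}\sup_{p\in\mathcal P}\mathbb E\,W_1(\hat\mu,p).$$

The symbols $\lesssim$, $\asymp$, and $C$ hide constants that depend only on $d$ and on the parameters $\beta,L$ introduced below. The symbol $\tilde\Theta$ also hides powers of $\ell$.

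### 2.2 Estimation with Graphical Structure

For smooth positive densities with interactions of order $k$, the rate $n^{-\beta/(2\beta+k)}$ in strong norms goes back to Stone (1994). Kwon et al. (2025) and Fan, Gu, and Li (2025) obtain it in total variation with diffusion models. For Lipschitz Markov densities, Vandermeulen, Tai, and Aragam (2024a) prove the total variation rate $n^{-1/(2+r)}$ up to logarithms, where $r$ is the resilience of the graph. Under positivity, they replace $r$ by the clique number (Vandermeulen, Tai, and Aragam 2024b). All of these results bound $W_1$, but at rates polynomially slower than $n^{-(\beta+1)/(2\beta+k)}$.

The closest work is that of Bartl and Eckstein (2025). For a known directed acyclic graph, they obtain Wasserstein rates governed by the dimension of a node together with its parents. They assume Lipschitz conditions on the transition kernels, and their sharp result covers positive Lipschitz densities. They also observe that graph structure need not help in the absence of any quantitative condition. Representing a general undirected model by a directed one requires triangulation, so this local dimension is at least $\sqrt d$ on a square lattice.

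## 3 Problem Formulation

This section states the model (Section 3.1), reduces $W_1$ to errors at dyadic scales (Section 3.2), and defines the estimator (Section 3.3).

### 3.1 Factor Graph Model

A factor graph is a family $\mathcal U$ of subsets of $[d]\triangleq\{1,\dots,d\}$. Its factor size is $k\triangleq\max_{I\in\mathcal U}|I|$, and we assume $k\ge2$ throughout.

**Assumption 1.** There are Borel functions $\psi_I:[0,1]^I\to[0,\infty)$ such that $p(x)=\prod_{I\in\mathcal U}\psi_I(x_I)$ almost everywhere.

The factors may be unbounded, discontinuous, or zero. Assumption 1 covers Bayesian networks and Gibbs distributions with hard constraints. With $\mathcal U$ the set of cliques, it covers positive continuous Markov densities on any graph and all globally Markov densities on chordal graphs (Lauritzen 1996).

Fix $\beta\ge0$ and $L>1$.

**Assumption 2.** The density satisfies $p\le L$. If $\beta>0$, then in addition its partial derivatives of order at most $r=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$.

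Let $\mathcal P(\mathcal U)$ be the class of densities satisfying both assumptions, and let $\mathcal P^+(\mathcal U)$ be its subclass with $p\ge1/L$. When $\mathcal U$ consists of all $k$-subsets of $[d]$, we write $\mathcal P_k$ and $\mathcal P_k^+$. Since $\mathcal P(\mathcal U)\subseteq\mathcal P_k$, an estimator for $\mathcal P_k$ needs no knowledge of the graph.

### 3.2 Multiscale Representation

Let $M$ be the power of two in $[n^{1/(2\beta+k)},2n^{1/(2\beta+k)})$. All sums over $m$ range over $\{1,2,4,\dots,M\}$ and so have $O(\ell)$ terms.

Divide the cube into $m^d$ equal cells indexed by $c\in[m]^d$. Let $\Pi_m$ be the orthogonal projection onto the functions that are, on each cell, polynomials of degree at most $\lfloor\beta\rfloor$ in each variable. Its kernel $K_m(x,y)$ vanishes unless $x$ and $y$ share a cell, and $|K_m|\lesssim m^d$. By Taylor's theorem, or trivially when $\beta=0$,

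$$\|q-\Pi_mq\|\lesssim m^{-\beta}\qquad\text{for all }q\in\mathcal P_k.\tag{1}$$

We use the standard multiscale bound

$$\|u\|_*\lesssim\sum_m m^{-1}\|\Pi_mu\|+M^{-1}\|u-\Pi_Mu\|.\tag{2}$$

To verify it, set $\Pi_{1/2}\triangleq0$ and expand

$$\langle f,u\rangle=\sum_m\langle(\Pi_m-\Pi_{m/2})f,\Pi_mu\rangle+\langle f-\Pi_Mf,u-\Pi_Mu\rangle .$$

Every admissible $f$ has $\|f-\Pi_mf\|\le\sqrt d/m$, so Cauchy–Schwarz gives (2).

### 3.3 The FG-MLS Estimator

For an integer $D\ge k$, define

$$a(D)\triangleq\min\Big\{1,\ \frac{k(D+2-k)}{4D-2k}\Big\}.$$

Since $k(D+2-k)-(4D-2k)=(k-4)(D-k)$, we have $a(D)=1$ exactly when $k\ge4$ or $D=k$. In the remaining cases, $k/4<a(D)<1$.

Let $\hat f_m\triangleq n^{-1}\sum_{l=1}^nK_m(X_l,\cdot)$ be the empirical estimate of $\Pi_mp$, and put

$$\sigma_m\triangleq\sqrt{m^k\ell/n},\qquad \sigma\triangleq\sigma_M\asymp\ell^{1/2}M^{-\beta},\qquad\lambda\triangleq M^{-2a(d)}.$$

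Given a class $\mathcal Q\subseteq\mathcal P_k$, FG-MLS returns a density $\hat p\in\mathcal Q$ that minimizes

$$\Gamma(q)\triangleq\sum_m m^{-2}\|\Pi_mq-\hat f_m\|^2+\lambda\|\Pi_Mq-\hat f_M\|^2\tag{3}$$

over $\mathcal Q$ to within $\lambda\sigma^2$. Taking the first such element of a fixed countable $L^2$-dense subset of $\mathcal Q$ makes this choice measurable.

The sum in (3) controls the Wasserstein error. The last term controls the $L^2$ error, which in turn limits the noise at the coarser scales.

## 4 Minimax Optimality

We give the upper bounds first and then show when they cannot be improved.

### Upper Bounds

**Theorem 1.** *Let $\beta\ge0$ and $p\in\mathcal Q\subseteq\mathcal P_k$. Then FG-MLS satisfies*

$$\mathbb E\,W_1(\hat p,p)\lesssim\ell^2\,n^{-\frac{\beta+a(d)}{2\beta+k}}\qquad\text{and}\qquad\mathbb E\|\hat p-p\|^2\lesssim\ell^3\,n^{-\frac{2\beta}{2\beta+k}}.$$

Appendix A gives the proof. Writing an object as an expectation of simpler random ones is the idea behind Maurey's empirical method (Pisier 1981; Barron 1993). Restriction to random subarrays is familiar from dense constraint satisfaction (Alon et al. 2003). Here the subarray is stratified by cell, and it controls the empirical process locally in $L^2$.

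For $k\in\{2,3\}$ and $d>k$, Theorem 1 is slower than the $k$-dimensional rate. Smoothness and positivity together close the gap.

**Theorem 2.** *If $\beta\ge1$, then $R_n(\mathcal P_k^+)\lesssim\ell^3\,n^{-(\beta+1)/(2\beta+k)}$.*

The proof, in Appendix B, applies a multiplicative correction in the style of Jones, Linton, and Nielsen (1995) to FG-MLS. The correction is restricted to interactions of order at most $k$.

### Lower Bounds

**Theorem 3.** *Let $\mathcal U$ be any factor graph with factor size $k$.*

*(a) For every $\beta\ge0$, $R_n(\mathcal P^+(\mathcal U))\gtrsim n^{-(\beta+1)/(2\beta+k)}$.*

*(b) Let $\beta=0$ and let $I\in\mathcal U$ have size $k$. Let $D$ be the number of variables that lie in $I$ or share a factor with a variable of $I$. Then $R_n(\mathcal P^+(\mathcal U))\gtrsim n^{-a(D)/k}$.*

Both parts are proved in Appendix C. Part (a) is the known $k$-dimensional lower bound. Part (b) combines the mixed-norm argument of Littlewood (1930) and Bohnenblust and Hille (1931) with perturbations too fine for a sample to detect, as in Ritov and Bickel (1990).

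Call $\mathcal U$ connected if the graph on $[d]$ that joins variables sharing a factor is connected.

**Corollary 1.**

1. *If $k\ge4$, then $R_n(\mathcal P(\mathcal U))=\tilde\Theta(n^{-(\beta+1)/(2\beta+k)})$ for every $\mathcal U$ and every $\beta\ge0$.*
2. *If $\beta\ge1$, then $R_n(\mathcal P^+(\mathcal U))=\tilde\Theta(n^{-(\beta+1)/(2\beta+k)})$ for every $\mathcal U$.*
3. *If $\beta=0$ and $\mathcal U$ is connected, then $R_n(\mathcal P(\mathcal U))=\tilde\Theta(n^{-1/k})$ if and only if $k\ge4$ or $k=d$.*
4. *If $\beta=0$ and $k\in\{2,3\}$, then $R_n(\mathcal P_k)=\tilde\Theta(n^{-(d+2-k)/(4d-2k)})$. The same rate holds for every $\mathcal U$ that has $D=d$ in Theorem 3(b).*

Each item follows by comparing the theorems. For item 3, connectedness and $k<d$ force $D>k$, so that $a(D)<1$ when $k<4$.

**Remark.** For $\beta=0$, Theorem 1 also holds for densities that are arbitrary mixtures of factorized functions with values in $[0,L]$ (see the end of Appendix A). It therefore covers factor graphs with any number of hidden variables in $[0,1]$, provided that the joint density is at most $L$. By Corollary 1, hidden variables do not change the worst-case exponent.

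## 5 Examples and Discussion

The table compares our rates with the best Wasserstein bounds implied by the work cited in Sections 1 and 2, for large $d$ and ignoring logarithms. The factors are the cliques of the graph. Every rate in the last column is minimax optimal.

| Graph | Density | $k$ | Earlier bound | This paper |
|---|---|---|---|---|
| 8-neighbor lattice | bounded | 4 | $n^{-1/d}$ | $n^{-1/4}$ |
| 8-neighbor lattice | Lipschitz, bounded below | 4 | $n^{-1/6}$ | $n^{-1/3}$, even with zeros |
| 4-neighbor lattice | Lipschitz, bounded below | 2 | $n^{-1/4}$ | $n^{-1/2}$ |
| Star | bounded | 2 | $n^{-1/d}$ | $n^{-d/(4d-4)}$ |

In the first and last rows, no uniform rate in total variation exists, and the transition kernels need not be continuous. An upper bound on the density is enough to make the graph useful.

The obstruction in Theorem 3(b) already appears in very small models. A Markov chain with a bounded density has minimax rate $\tilde\Theta(n^{-3/8})$ on three variables and $\tilde\Theta(n^{-1/3})$ on four, although each bivariate marginal can be learned at rate $\tilde\Theta(n^{-1/2})$.

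## 6 Conclusion

We have shown that the factor size replaces the dimension in Wasserstein estimation whenever it is at least four, with no positivity, no smoothness, and no bound on treewidth. The threshold is sharp for bounded densities, and it disappears for Lipschitz densities that are bounded below.

Some exponents remain undetermined when $k\in\{2,3\}$. Our bounds do not match for $0<\beta<1$, for $\beta\ge1$ without positivity, or for $\beta=0$ on graphs with $D<d$. Our results are also purely statistical: the constants depend on $d$, and we do not claim that (3) can be minimized in polynomial time.

## References

Alon, N.; Fernandez de la Vega, W.; Kannan, R.; and Karpinski, M. 2003. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67.

Barron, A. R. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.

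Bartl, D., and Eckstein, S. 2025. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv preprint.

Bohnenblust, H. F., and Hille, E. 1931. On the absolute convergence of Dirichlet series. *Ann. of Math.* 32.

Dudley, R. M. 1969. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Fan, J.; Gu, Y.; and Li, X. 2025. Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. arXiv preprint.

Jones, M. C.; Linton, O.; and Nielsen, J. P. 1995. A simple bias reduction method for density estimation. *Biometrika* 82.

Kwon, H. K.; Kim, D.; Ohn, I.; and Chae, M. 2025. Nonparametric estimation of a factorizable density using diffusion models. arXiv preprint.

Lauritzen, S. L. 1996. *Graphical Models*. Oxford University Press.

Liang, T. 2021. How well generative adversarial networks learn distributions. *JMLR* 22.

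Littlewood, J. E. 1930. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* 1.

Niles-Weed, J., and Berthet, Q. 2022. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Ritov, Y., and Bickel, P. J. 1990. Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Stone, C. J. 1994. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22.

Uppal, A.; Singh, S.; and Póczos, B. 2019. Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. In *Proc. NeurIPS*.

Vandermeulen, R. A.; Tai, W. M.; and Aragam, B. 2024a. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

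Vandermeulen, R. A.; Tai, W. M.; and Aragam, B. 2024b. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

## Appendix A: Proof of Theorem 1

Let $\mathcal F_k\supseteq\mathcal P_k$ be the set of Borel functions from the cube to $[0,L]$ that factorize as in Assumption 1 over the $k$-subsets of $[d]$. They need not integrate to one. Let $\mathcal T_m$ be the set of arrays $t\in[0,L]^{[m]^d}$ of the form $t_c=\prod_{|I|=k}\theta_I(c_I)$ with nonnegative tables $\theta_I$. We need two lemmas.

**Lemma 1.** *For $m\le M$, let $\mathcal N_m$ be the set of arrays obtained from $\mathcal T_m$ by rounding every entry down to a multiple of $1/n$. Then $\log|\mathcal N_m|\lesssim m^k\ell$.*

*Proof.* The tables have $N_0=\binom dk m^k$ entries in total. Fix which of these are zero, in one of $2^{N_0}$ ways. This determines the zero entries of $t$. For every other $c$, $\log t_c$ is a fixed linear form in the logarithms of the nonzero table entries.

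The rounded array is then determined by which of the inequalities $\log t_c\ge\log(i/n)$ hold, for integers $1\le i\le Ln$. These define at most $Lnm^d$ halfspaces in a space of dimension at most $N_0$. Their membership patterns form a class of VC dimension at most $N_0$, so Sauer's lemma bounds the number of patterns by $(Lnm^d+1)^{N_0}$. The claim follows since $m\le2\sqrt n$. ∎

Write $Z_m\triangleq\hat f_m-\Pi_mp$ for the noise at scale $m$.

**Lemma 2.** *Suppose that $p\le L$ and $m\le M$. There is a nonnegative random variable $Y_m$ with $\mathbb EY_m^2\lesssim\sigma_m^2$ such that*

$$|\langle Z_m,q-q'\rangle|\le Y_m\big(\|q-q'\|+\sigma_m\big)\qquad\text{for all }q,q'\in\mathcal F_k.$$

*Proof.* For $i\in[d]$ and $b\in[m]$, draw $\xi_{i,b}$ uniformly from $[(b-1)/m,b/m)$, independently of each other and of the sample. Then $\xi_c\triangleq(\xi_{1,c_1},\dots,\xi_{d,c_d})$ is uniform on cell $c$. For an array $t$, define

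$$|t|^2\triangleq m^{-d}\sum_ct_c^2,\qquad H_\xi(t)\triangleq m^{-d}\sum_ct_cZ_m(\xi_c),\qquad Y_\xi\triangleq\sup_{t\in\mathcal T_m-\mathcal T_m}\frac{|H_\xi(t)|}{|t|+\sigma_m}.$$

*A fixed grid.* Fix $\xi$ and an array $t$ with entries in $[-L,L]$. Then $H_\xi(t)$ is the centered empirical mean of the function $g_t$ that equals $m^{-d}t_cK_m(\cdot,\xi_c)$ on cell $c$. On that cell, $|g_t|\lesssim|t_c|$. Hence $\|g_t\|_\infty\lesssim1$ and $\int g_t^2p\lesssim|t|^2$. By Bernstein's inequality, with probability at least $1-2e^{-v}$,

$$|H_\xi(t)|\lesssim|t|\sqrt{v/n}+v/n .$$

For $u\ge1$, take $v=2\log|\mathcal N_m|+u$, so that $v/n\lesssim u\sigma_m^2$ by Lemma 1. A union bound shows that, with probability at least $1-2e^{-u}$,

$$|H_\xi(t)|\lesssim u\,\sigma_m(|t|+\sigma_m)\qquad\text{for all }t\in\mathcal N_m-\mathcal N_m.$$

Rounding changes $H_\xi(t)$ and $|t|$ by $O(1/n)$, and $1/n\le\min\{\sigma_m,\sigma_m^2\}$. The same bound therefore holds on $\mathcal T_m-\mathcal T_m$. Integrating the tail gives $\mathbb EY_\xi^2\lesssim\sigma_m^2$, uniformly in $\xi$.

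*Averaging over grids.* Set $Y_m\triangleq(\mathbb E_\xi Y_\xi^2)^{1/2}$. Fubini's theorem gives $\mathbb EY_m^2\lesssim\sigma_m^2$.

Now fix the sample and any $q,q'\in\mathcal F_k$. The coordinates of $\xi_c$ in $I$ depend on $c$ only through $c_I$. So for almost every $\xi$, the array $t_\xi\triangleq\big((q-q')(\xi_c)\big)_c$ lies in $\mathcal T_m-\mathcal T_m$. Because each $\xi_c$ is uniform on its cell,

$$\mathbb E_\xi H_\xi(t_\xi)=\langle Z_m,q-q'\rangle,\qquad\mathbb E_\xi|t_\xi|^2=\|q-q'\|^2 .$$

By Cauchy–Schwarz,

$$|\langle Z_m,q-q'\rangle|\le\mathbb E_\xi\big[Y_\xi(|t_\xi|+\sigma_m)\big]\le Y_m\big(\|q-q'\|+\sigma_m\big).\qquad∎$$

*Main Proof.* Let $\Delta\triangleq\hat p-p$ and $e_m\triangleq\|\Pi_m\Delta\|$. Expanding $\Gamma(\hat p)\le\Gamma(p)+\lambda\sigma^2$ and using $\Pi_mZ_m=Z_m$ gives

$$\sum_mm^{-2}e_m^2+\lambda e_M^2\le2\sum_mm^{-2}\langle Z_m,\Delta\rangle+2\lambda\langle Z_M,\Delta\rangle+\lambda\sigma^2.\tag{4}$$

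We split the scales at $m_0\triangleq M^{k/(2d-k)}\le M$. This choice gives

$$m_0^{k/2-2}M^{-k/2}=m_0^{d-2}M^{-k}=M^{-k(d+2-k)/(2d-k)},$$

and $\lambda$ is the larger of this quantity and $M^{-2}$. It follows that

$$\frac{m^{d-2}}{n}\le\lambda\sigma^2\quad(m\le m_0),\qquad\qquad m^{-2}\sigma_m\le\lambda\sigma\quad(m_0<m\le M).\tag{5}$$

The second inequality holds because $m^{-2}\sigma_m/\sigma=m^{k/2-2}M^{-k/2}$ is monotone in $m$ and is at most $\lambda$ at both $m_0$ and $M$.

For $m\le m_0$, we use $2\langle Z_m,\Delta\rangle\le e_m^2/2+2\|Z_m\|^2$. Here $\mathbb E\|Z_m\|^2\le\mathbb EK_m(X_1,X_1)/n\lesssim m^d/n$.

For the other terms of (4), we use Lemma 2. By (1),

$$\|\Delta\|+\sigma_m\le e_M+C\sigma.\tag{6}$$

Let $V\triangleq Y_M+\lambda^{-1}\sum_{m>m_0}m^{-2}Y_m$. Minkowski's inequality and (5) give $\mathbb EV^2\lesssim\ell^2\sigma^2$. The terms with $m>m_0$, together with $2\lambda\langle Z_M,\Delta\rangle$, sum to at most

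$$2\lambda V(e_M+C\sigma)\le\lambda\big(e_M^2/2+3V^2+C^2\sigma^2\big).$$

Move the terms containing $e_m^2$ to the left of (4) and take expectations. By (5),

$$\mathbb E\Big[\sum_mm^{-2}e_m^2+\lambda e_M^2\Big]\lesssim\ell^2\lambda\sigma^2.\tag{7}$$

Now (1), (2), (7), and Cauchy–Schwarz over the $O(\ell)$ scales yield

$$\mathbb E\,W_1(\hat p,p)\lesssim\ell^{3/2}\lambda^{1/2}\sigma+M^{-1-\beta}\lesssim\ell^2M^{-\beta-a(d)}.$$

Similarly, $\mathbb E\|\Delta\|^2\lesssim\mathbb Ee_M^2+M^{-2\beta}\lesssim\ell^3M^{-2\beta}$. Substituting $M\asymp n^{1/(2\beta+k)}$ proves the theorem. ∎

*Mixtures.* Let $\beta=0$, and let $\mathcal Q$ consist of densities that are mixtures of members of $\mathcal F_k$. Averaging Lemma 2 over the two mixing measures gives $|\langle Z_m,\Delta\rangle|\le Y_m(L+\sigma_m)$. Since $\sigma\ge1$ when $\beta=0$, we have $L+\sigma_m\le C\sigma$. This replaces (6), and the rest of the proof is unchanged.

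## Appendix B: Proof of Theorem 2

Let $E_i$ be the operator that integrates out coordinate $i$, and define

$$A\triangleq\sum_{S\subseteq[d],\,|S|\le k}\ \prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i .$$

The same sum over all $S\subseteq[d]$ is the identity. The operator $A$ is an orthogonal projection, and both $A$ and $\Pi_m$ have norm $O(1)$ on $L^1$. Since $\Pi_m$ is a tensor product of univariate projections that fix constants, it commutes with $A$. The projection $A\Pi_m$ has rank $O(m^k)$.

**Lemma 3.** *Let $p,\tilde p\in\mathcal P_k^+$ and $h\triangleq p/\tilde p$. Then $\|Ah-h\|_{L^1}\lesssim\|p-\tilde p\|^2$.*

*Proof.* The function $\log h$ is bounded, and almost everywhere it is a sum of finite functions of $k$ variables each. Its mixed difference in any set $S$ of more than $k$ coordinates therefore vanishes almost everywhere. Integrating this difference gives $\prod_{i\in S}(\mathrm{Id}-E_i)\log h=0$. Hence $A\log h=\log h$.

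With $\rho\triangleq h-1-\log h$, it follows that $Ah-h=A\rho-\rho$. Finally, $L^{-2}\le h\le L^2$ implies $0\le\rho\lesssim(h-1)^2\lesssim(p-\tilde p)^2$. ∎

*Main Proof.* At the cost of a constant, assume that we have a second independent sample $X_1',\dots,X_n'$. Let $\tilde p$ be the output of FG-MLS on the first sample with $\mathcal Q=\mathcal P_k^+$, and condition on it. Estimate $h=p/\tilde p$ by

$$\hat h\triangleq\frac1n\sum_{l=1}^n\frac{AK_M(X_l',\cdot)}{\tilde p(X_l')},$$

whose mean is $A\Pi_Mh$. Decompose the error as

$$\hat h-h=(\hat h-A\Pi_Mh)+\Pi_M(Ah-h)+(\Pi_Mh-h).\tag{8}$$

For the first term, take an orthonormal basis $(\varphi_b)$ of the range of $A\Pi_m$. The function $\Pi_m\hat h$ lies in this range, and its coefficients are the empirical means of $\varphi_b/\tilde p$. Each has variance at most $L^3/n$. By (2) and $k\ge2$,

$$\mathbb E\|\hat h-A\Pi_Mh\|_*\lesssim\sum_mm^{-1}\sqrt{m^k/n}\lesssim\ell M^{-1-\beta}.$$

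The second term of (8) has $\|\cdot\|_*$ norm $O(\|p-\tilde p\|^2)$, by Lemma 3 and $\|u\|_*\le\sqrt d\,\|u\|_{L^1}$.

For the third term, $h$ is $\beta$-Hölder with norm $O(1)$ because $\tilde p\ge1/L$. Thus $\|h-\Pi_Mh\|\lesssim M^{-\beta}$, and (2) gives $\|\Pi_Mh-h\|_*\lesssim M^{-1-\beta}$.

Since $\beta\ge1$, the function $\tilde p$ is bounded and Lipschitz with constants $O(1)$, so $\|\tilde pu\|_*\lesssim\|u\|_*$ for all $u$. Taking the expectation over the first sample and applying Theorem 1,

$$\mathbb E\|\tilde p\hat h-p\|_*\lesssim\ell M^{-1-\beta}+\ell^3M^{-2\beta}\lesssim\ell^3M^{-1-\beta}.$$

Output a member of $\mathcal P_k^+$ whose $\|\cdot\|_*$ distance to $\tilde p\hat h$ is within $1/n$ of the infimum. Its error is at most $2\|\tilde p\hat h-p\|_*+1/n$. ∎

## Appendix C: Proof of Theorem 3

In this appendix, $m$ is any positive integer. For $y\in[0,1)$, let $c(y)\in[m]$ index the interval of length $1/m$ containing $y$. Let $\phi(y)$ be $1$ on the left half of that interval and $-1$ on the right half. For $S\subseteq[d]$, write $c_S(x)\triangleq(c(x_i))_{i\in S}$ and $\phi_S(x)\triangleq\prod_{i\in S}\phi(x_i)$.

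Fix $S$. For $c\in[m]^S$, define

$$f_c(x)\triangleq\mathbf 1\{c_S(x)=c\}\,\phi_S(x)\min_{i\in S}\operatorname{dist}\big(x_i,\tfrac1{2m}\mathbb Z\big),\qquad\Lambda(\mu,\nu)\triangleq\sum_c\Big|\int f_c\,d(\mu-\nu)\Big| .$$

Every signed sum $\sum_c\pm f_c$ is 1-Lipschitz, so $\Lambda\le W_1\le\sqrt d$. The first lemma is a form of Assouad's bound.

**Lemma 4.** *Let $w:\mathbb R\to[-1,1]$ be nonnegative on $[0,1/2)$, not almost everywhere zero, and satisfy $w(y+1/2)=-w(y)$. For $\tau\in\{\pm1\}^{[m]^S}$, let*

$$q_\tau(x)\triangleq1+\delta\,\tau_{c_S(x)}\prod_{i\in S}w(mx_i).$$

*Suppose that $0<\delta\le1/2$ and $16n\delta^2\le m^{|S|}$. If $\tau$ is uniform and the sample is drawn from $q_\tau$, then every estimator has $\mathbb E\Lambda(\hat\mu,q_\tau)\ge b\delta/(4m)$, where $b>0$ depends only on $w$ and $|S|$.*

*Proof.* By scaling, $\int f_cq_\tau=\tau_c\,b\,\delta m^{-|S|-1}$ for such a constant $b$. If $\tau$ and $\tau'$ differ in one entry, then

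$$\mathrm{KL}(q_\tau\|q_{\tau'})\le\chi^2(q_\tau\|q_{\tau'})\le8\delta^2m^{-|S|}.$$

By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. So the sign of $\int f_c\,d\hat\mu$ differs from $\tau_c$ with probability at least $1/4$. Each such error contributes at least $b\delta m^{-|S|-1}$ to $\Lambda$, and there are $m^{|S|}$ cells. ∎

**Lemma 5.** *Let $s_1,\dots,s_j$ be independent and uniform on $\{\pm1\}^m$. For every $t\in[-1,1]^{[m]^j}$, there is a function $G(s_1,\dots,s_j)$ with values in $[-1,1]$ that is odd in each $s_i$ and satisfies*

$$\mathbb E\Big[G(s)\prod_{i=1}^js_i(c_i)\Big]=(3m)^{-j/2}\,t_c\qquad\text{for all }c\in[m]^j .$$

*Proof.* For $u\in\mathbb R^m$, Khintchine's inequality gives $\mathbb E|\langle u,s_1\rangle|\ge\|u\|_2/\sqrt3\ge\|u\|_1/\sqrt{3m}$. Applying it to $s_1,\dots,s_j$ in turn shows that every array $u$ satisfies

$$\mathbb E\Big|\sum_cu_c\prod_is_i(c_i)\Big|\ge(3m)^{-j/2}\sum_c|u_c| .$$

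The left side is the support function of the compact convex set of arrays $\big(\mathbb E[G(s)\prod_is_i(c_i)]\big)_c$ with $|G|\le1$. The right side is the support function of the cube of radius $(3m)^{-j/2}$. Hence the former set contains the cube.

To make $G$ odd, replace it by the average of $\zeta_1\cdots\zeta_j\,G(\zeta_1s_1,\dots,\zeta_js_j)$ over $\zeta\in\{\pm1\}^j$. This leaves the required expectations unchanged. ∎

*Main Proof of (a).* Apply Lemma 4 with $S$ a factor of size $k$ and with $w$ smooth and zero near $\frac12\mathbb Z$. Take $m=\lceil(16n)^{1/(2\beta+k)}\rceil$ and $\delta=\kappa m^{-\beta}$. For a small enough constant $\kappa>0$, every $q_\tau$ lies in $\mathcal P^+(\mathcal U)$. The risk is therefore at least a constant times $m^{-1-\beta}$.

*Main Proof of (b).* By (a), it suffices to prove the bound $n^{-(D+2-k)/(4D-2k)}$ when $D>k$. Let $J$ be the set of the $j=D-k$ variables outside $I$ that share a factor with a variable of $I$. For each $i\in J$, choose such a variable $v(i)\in I$. Choose $\kappa\in(0,1/2]$ with $(1+\kappa)^d\le L$ and $(1-\kappa)^d\ge1/L$, and set

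$$S\triangleq I\cup J,\qquad m\triangleq\lceil(16n)^{1/(2D-k)}\rceil,\qquad\delta\triangleq\kappa^{j+1}(3m)^{-j/2}.$$

The densities $q_\tau=1+\delta\,\tau_{c_S}\phi_S$ satisfy the conditions of Lemma 4, with $w$ a square wave. They need not factorize over $\mathcal U$, so we simulate them by random densities that do.

*Construction.* For $\tau\in\{\pm1\}^{[m]^S}$ and $c_I\in[m]^I$, let $G_{\tau,c_I}$ be the function that Lemma 5 assigns to the slice $(\tau_{c_I,c_J})_{c_J}$.

Fix a large integer $N$ and define the *slot* of $y$ as $z(y)\triangleq\lfloor N\{2my\}\rfloor$, where $\{\cdot\}$ is the fractional part. For uniform $y$, the variables $c(y)$, $\phi(y)$, and $z(y)$ are independent and uniform.

Draw independent uniform *labels* $s_{i,z}\in\{\pm1\}^m$ for $i\in J$ and $0\le z<N$, and write $s_i^x\triangleq s_{i,z(x_{v(i)})}$. Define

$$p_{\tau,s}(x)\triangleq\Big(1+\kappa\,\phi_I(x)\,G_{\tau,c_I(x)}\big((s_i^x)_{i\in J}\big)\Big)\prod_{i\in J}\Big(1+\kappa\,\phi(x_i)\,s_i^x\big(c(x_i)\big)\Big).\tag{9}$$

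The first factor depends only on $x_I$, and the factor indexed by $i$ depends only on $(x_{v(i)},x_i)$. The product lies in $[1/L,L]$.

Each factor indexed by $i$ integrates to one over $x_i$. The first factor then integrates to one, because $\phi_I$ has mean zero and is independent of the intervals and slots. Thus $p_{\tau,s}\in\mathcal P^+(\mathcal U)$ for every choice of labels.

*Averaging over the labels.* Expand (9) at a fixed $x$. The nonconstant terms without $G$ have mean zero. A term containing $G$ that omits some index $i\in J$ also has mean zero, because $G$ is odd in $s_i^x$. Lemma 5 evaluates the one remaining term and gives

$$\mathbb E_s\,p_{\tau,s}(x)=q_\tau(x).$$

Say that $x$ and $x'$ *collide* if $z(x_v)=z(x'_v)$ for some $v\in I$. At pairwise noncolliding points, the values of $p_{\tau,s}$ use disjoint labels and are independent. This has two consequences as $N\to\infty$ with $n$ and $m$ fixed.

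First, the densities $\mathbb E_s\,p_{\tau,s}^{\otimes n}$ and $q_\tau^{\otimes n}$ agree on samples without a collision. Under $q_\tau$ the slots are uniform, so a collision has probability at most $kn^2/N$. The two laws are therefore within $kn^2/N$ in total variation.

Second, colliding pairs $(x,x')$ have Lebesgue measure at most $k/N$. Hence $\operatorname{Var}_s\big(\int f_c\,p_{\tau,s}\big)\lesssim1/N$ for each $c$, and $\mathbb E_s\Lambda(p_{\tau,s},q_\tau)\to0$.

*Conclusion.* For any estimator,

$$W_1(\hat\mu,p_{\tau,s})\ge\Lambda(\hat\mu,q_\tau)-\Lambda(p_{\tau,s},q_\tau).$$

Average over uniform $\tau$, the labels, and a sample from $p_{\tau,s}$, and let $N\to\infty$. The last term vanishes. Since $\Lambda$ is bounded, the expectation of $\Lambda(\hat\mu,q_\tau)$ converges to its expectation under a sample from $q_\tau$. Lemma 4 now gives

$$R_n(\mathcal P^+(\mathcal U))\gtrsim\delta/m\asymp m^{-(D+2-k)/2}\asymp n^{-(D+2-k)/(4D-2k)}.\qquad∎$$
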